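\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}

\title{A Short Existence Proof for Stable Weighted Hypergraphic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Castera, Fixary and Laraki (2026) proved that a network game on a hypergraph,
with capacities on the edges and budgets for the agents, has a stable weighted
network whenever payoffs are continuous and quasiconcave in each weight. Their
proof applies a maximal element theorem to a correspondence of profitable
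deviations, and most of it is spent on the lower hemicontinuity of that
correspondence. We give a half-page proof of the whole theorem. It consists of
one explicit continuous map from a box to itself, whose fixed points are stable
networks, and it relies only on Brouwer's theorem. As an application, we show
that a fully stable network exists on every hypergraph when payoffs are
continuous, separable and concave and have positive externalities. This answers
a question of the same authors.
\end{abstract}

\section{Introduction}

The purpose of this note is to give a direct proof of the existence of
\emph{stable weighted networks} on hypergraphs under budget constraints.

Pairwise stability, due to Jackson and Wolinsky \cite{JW}, expresses the rule
that one agent suffices to break a relationship, whereas creating one takes the
consent of both. Bich and Morhaim \cite{BM20} carried this rule over to links of
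variable intensity, and proved existence for continuous payoffs that are
quasiconcave in each link. Castera, Fixary and Laraki \cite{CFL} then allowed
relationships among any number of agents, gave each relationship a capacity, and
gave each agent a budget to divide among their relationships. Their general
existence theorem \cite[Theorem 3.3]{CFL} says that continuity and
quasiconcavity are still enough. This is the theorem that we reprove.

Budgets also connect the model to fractional matching, where an agent may pay
for a new relationship by reducing old ones. Allowing such moves leads to the
stronger notion of \emph{full stability}, also introduced in \cite{CFL}.

\subsection{Contributions}

Our main contribution is the proof of Theorem~\ref{thm:stable}. For each member
of an edge, we take the best payoff that they can reach by raising its weight,
and subtract the best payoff that they can reach by lowering it. This difference
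is continuous in the network, even though the best weights need not be, and by
quasiconcavity its sign tells in which direction the agent cannot gain. The
weight is then moved by the smallest of these differences, of the members'
unspent budgets, and of the unused capacity. A fixed point of this adjustment is
stable.

The known proofs of the theorem, in \cite[Appendix A.1]{CFL} and in the later
paper \cite[Appendix A]{FCL}, work with a correspondence of improving deviations
on the polytope of feasible networks. One has to show that it is lower
hemicontinuous, which requires repairing deviations that exhaust a budget. One
then shows that no network lies in the convex hull of its improvements, and
invokes a theorem of Yannelis and Prabhakar \cite{YP}. None of these steps is
needed here. Our map is single-valued and is defined on the whole box of
networks, and the budget constraints hold automatically at its fixed points. The
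proof uses no approximation, and does not use the result of Bich and Morhaim.

The proof also gives slightly more than stability: on each edge, a single member
blocks all increases at once. We use this in Theorem~\ref{thm:full} to obtain a
fully stable network on any hypergraph, for continuous, separable and concave
payoffs with positive externalities. This was proved for bipartite graphs in
\cite[Section 5.2]{CFL}, and left open for graphs and hypergraphs in
\cite[Section 6]{CFL}. We address existence only, and do not revisit the
algorithm that \cite{CFL} gives for the bipartite case.

\subsection{Literature on Pairwise Stability and Fixed Points}

For graphs without budgets, Bich and Morhaim \cite{BM20} use a set-valued fixed
point argument, built on the sets of optimal weights of the two ends of each
link. The idea that the more reluctant agent determines the weight is theirs,
and it survives in our minimum over the members of an edge. The maximal element
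approach of \cite{CFL,FCL} is modelled on Theorem 6.1 of their preprint
\cite{BM17}. Herings and Zhan \cite{HZ} recast pairwise stability as Nash
equilibrium in a game played by the links, with a view to computation.

Two classical ideas enter our proof. Replacing best responses by continuous
measures of gain, so that Brouwer's theorem suffices, goes back to Nash
\cite{Nash}. The map $x\mapsto\max\{0,x+f(x)\}$ is the standard way of turning a
complementarity problem into a fixed point problem (see, e.g., Eaves
\cite{Eaves}). What we add is the choice of $f$.

\subsection{Literature on Fractional Matching}

For ordinal preferences, stable fractional matchings were obtained by Ba\"iou
and Balinski \cite{BB} on bipartite graphs with capacities, by Aharoni and
Fleiner \cite{AF} on hypergraphs, and by Bir\'o and Fleiner \cite{BF} on
hypergraphs with capacities on both agents and edges. The last two works rest on
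Scarf's lemma. Alkan and Gale \cite{AG} treat bipartite markets in which
preferences are given by choice functions. Our proof of Theorem~\ref{thm:full}
uses Lagrange multipliers for the budgets, and borrows the fictitious
price-setting player of Arrow and Debreu \cite{AD}.

\subsection{Outline}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:stable} contains the
complete proof of the existence theorem. Section~\ref{sec:full} gives the
application to full stability, and Section~\ref{sec:disc} concludes.

\section{Reminders on Constrained Network Games}\label{sec:model}

Let $\N$ be a nonempty finite set of \emph{agents}, and let $\E$ be a nonempty
family of nonempty subsets of $\N$, called \emph{edges}. Each edge $C$ has a
\emph{capacity} $\alpha_C\in[0,1]$, and each agent $i$ has a \emph{budget}
$\beta_i\in(0,+\infty]$. A \emph{network} is a point of the box
\[
K=\prod_{C\in\E}[0,\alpha_C].
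\]
We write $(t,x_{-C})$ for the network $x$ with the weight of $C$ changed to $t$,
and
\[
w_i(x)=\sum_{C\ni i}x_C
\]
for the amount that $i$ spends in $x$. The network $x$ is \emph{feasible} if
$w_i(x)\le\beta_i$ for all $i\in\N$.

\begin{definition}[Network game]
A \emph{network game} $\Gamma=(\N,\E,u,\alpha,\beta)$ consists of the above data
and of a payoff function $u_i:K\to\mathbb{R}$ for each agent $i$.
\end{definition}

\begin{definition}[Stable network \cite{CFL}]\label{def:stable}
A network $x$ is \emph{stable} if:
\begin{enumerate}
\item $x$ is feasible.
\item For all $C\in\E$, $i\in C$ and $t\in[0,x_C]$, we have
$u_i(t,x_{-C})\le u_i(x)$.
\item For all $C\in\E$ and $t\in[x_C,\alpha_C]$, if $u_i(t,x_{-C})>u_i(x)$ for
every $i\in C$, then $w_j(t,x_{-C})>\beta_j$ for some $j\in C$.
\end{enumerate}
\end{definition}

\begin{assumption}[\textbf{C0}]
Every $u_i$ is continuous.
\end{assumption}

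\begin{assumption}[\textbf{QC}]
For all $C\in\E$, $i\in C$ and $x\in K$, the function $t\mapsto u_i(t,x_{-C})$
is quasiconcave on $[0,\alpha_C]$.
\end{assumption}

These are the hypotheses of \cite[Theorem 3.1]{FCL}. They are implied by those
of \cite[Theorem 3.3]{CFL}, where payoffs are defined on all of $[0,1]^{\E}$ and
quasiconcavity is also required when $i\notin C$. The only outside result that
we use is the following.

\begin{theorem*}[Brouwer \cite{Brouwer}]
A continuous map from a finite product of nonempty compact intervals to itself
has a fixed point.
\end{theorem*}

\section{Stability: The Existence Proof}\label{sec:stable}

Say that an agent $j\in C$ \emph{blocks $C$ at $x$} if $w_j(x)=\beta_j$, or if
$u_j(t,x_{-C})\le u_j(x)$ for all $t\in[x_C,\alpha_C]$. In the first case any
increase of $x_C$ exceeds the budget of $j$, and in the second no increase
benefits $j$. So condition~3 of Definition~\ref{def:stable} holds if every edge
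is blocked by one of its members.

\begin{theorem}\label{thm:stable}
Every network game satisfying \textup{(C0)} and \textup{(QC)} has a stable
network. Moreover, it has one at which each edge is blocked by one of its
members.
\end{theorem}

\begin{proof}
For $C\in\E$, $i\in C$ and $x\in K$, let
\[
L_{i,C}(x)=\max_{0\le t\le x_C}u_i(t,x_{-C}),\qquad
R_{i,C}(x)=\max_{x_C\le t\le\alpha_C}u_i(t,x_{-C}).
\]
These functions are continuous, being the maxima over $t\in[0,\alpha_C]$ of
$u_i(\min\{t,x_C\},x_{-C})$ and $u_i(\max\{t,x_C\},x_{-C})$, which are uniformly
continuous in $(t,x)$. Both are at least $u_i(x)$. Since $x_C$ lies between the
points where the two maxima are attained, (QC) gives
\begin{equation}\label{eq:min}
\min\{L_{i,C}(x),R_{i,C}(x)\}=u_i(x).
\end{equation}
Define
\[
f_C(x)=\min_{i\in C}\,\min\bigl\{R_{i,C}(x)-L_{i,C}(x),\ \ \beta_i-w_i(x),\ \
\alpha_C-x_C\bigr\}.
\]
The map $x\mapsto\bigl(\max\{0,\,x_C+f_C(x)\}\bigr)_{C\in\E}$ is continuous, and
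it sends $K$ to $K$ because $f_C(x)\le\alpha_C-x_C$. By Brouwer's theorem it has
a fixed point $x$. Thus, for every edge $C$,
\begin{equation}\label{eq:fix}
f_C(x)\le0,\qquad\text{with equality if }x_C>0.
\end{equation}
We check the three conditions of Definition~\ref{def:stable}.
\begin{enumerate}
\item If $w_i(x)>\beta_i$, then some edge $C\ni i$ has $x_C>0$, while
$f_C(x)\le\beta_i-w_i(x)<0$. This contradicts \eqref{eq:fix}, so $x$ is
feasible.
\item If $x_C=0$, there is nothing to check. Otherwise $f_C(x)=0$, so every
$i\in C$ has $R_{i,C}(x)\ge L_{i,C}(x)$. By \eqref{eq:min}, $L_{i,C}(x)=u_i(x)$,
which is condition~2.
\item Since $f_C(x)\le0$, some $j\in C$ has $R_{j,C}(x)\le L_{j,C}(x)$, or
$w_j(x)=\beta_j$, or else $x_C=\alpha_C$. In the first case $R_{j,C}(x)=u_j(x)$
by \eqref{eq:min}, and in the last case the same equality holds trivially for
any $j\in C$. In all cases $j$ blocks $C$, which gives condition~3.\qedhere
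\end{enumerate}
\end{proof}

\begin{remark}\label{rem:brouwer}
Theorem~\ref{thm:stable} in turn implies Brouwer's theorem, so a tool of that
strength is unavoidable. Let $g:[0,1]^n\to[0,1]^n$ be continuous. Take $2n$
agents with infinite budgets, each alone in one edge of capacity $1$, and call
the weights $y_1,\dots,y_n,z_1,\dots,z_n$. Give the owner of $y_k$ the payoff
$-|y_k-g_k(z)|$, and the owner of $z_k$ the payoff $-|z_k-y_k|$. Then (C0) and
(QC) hold, and a stable network satisfies $z=y=g(z)$.
\end{remark}

\section{Full Stability: An Existence Result on Hypergraphs}\label{sec:full}

This section is an application of Theorem~\ref{thm:stable} and plays no part in
its proof. Inequalities between networks are meant coordinatewise.

\begin{definition}[Fully stable network \cite{CFL}]\label{def:full}
A network $x$ is \emph{fully stable} if:\footnote{Deviations are taken in $K$,
so they respect capacities. This is left implicit in \cite[Definition 4.1]{CFL}.
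Without it, existence would already fail for a single edge of capacity $1/2$,
with infinite budgets and strictly increasing payoffs.}
\begin{enumerate}
\item $x$ is feasible.
\item If $i\in\N$, and a network $z\le x$ differs from $x$ only on edges
containing $i$, then $u_i(z)\le u_i(x)$.
\item Let $C\in\E$, and let $z$ be a network that differs from $x$ only on edges
meeting $C$, with $z_C\ge x_C$ and $z_D\le x_D$ for all $D\ne C$. If
$u_i(z)>u_i(x)$ for every $i\in C$, then $w_j(z)>\beta_j$ for some $j\in C$.
\end{enumerate}
\end{definition}

We use three further assumptions from \cite{CFL}: separability, concavity and
positive externalities.

\begin{assumption}[\textbf{S}]
Every payoff has the form $u_i(x)=\sum_{D\in\E}u_{i,D}(x_D)$.
\end{assumption}

\begin{assumption}[\textbf{C}]
For all $C\in\E$, $i\in C$ and $x\in K$, the function $t\mapsto u_i(t,x_{-C})$
is concave.
\end{assumption}

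\begin{assumption}[\textbf{PE}]
If $x$ is feasible, and a network $z\le x$ agrees with $x$ on the edges
containing $i$, then $u_i(z)\le u_i(x)$.
\end{assumption}

\begin{theorem}\label{thm:full}
Every network game satisfying \textup{(C0)}, \textup{(S)}, \textup{(C)} and
\textup{(PE)} has a fully stable network.
\end{theorem}

\begin{proof}
We may assume that budgets are finite, since a budget of $|\E|+1$ is never
reached. We build an auxiliary game in which prices replace budgets. For each
$i\in\N$, add an agent $i'$ and an edge $\{i'\}$ of capacity $1$, whose weight
is denoted by $p_i$. All budgets in the auxiliary game are infinite, and its
payoffs are
\[
v_i(x,p)=(1-p_i)\,u_i(x)-p_i\,w_i(x),\qquad
v_{i'}(x,p)=p_i\,\bigl(w_i(x)-\beta_i\bigr).
\]
This game satisfies (C0), and it satisfies (QC) because of (C). Let $(x,p)$ be
given by Theorem~\ref{thm:stable}, and for each $C\in\E$ let $j(C)$ be a member
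who blocks $C$. As the auxiliary budgets are infinite, no increase of $x_C$
raises $v_{j(C)}$.

\emph{Step 1: prices.} Agent $i'$ is alone in their edge, so $p_i$ maximizes
$v_{i'}$ over $[0,1]$. Hence $p_i=0$ if $w_i(x)<\beta_i$, and $p_i=1$ if
$w_i(x)>\beta_i$. If $p_i=1$, then $v_i(\cdot,p)=-w_i$, so condition~2 of
stability forces $w_i(x)=0<\beta_i$, and therefore $p_i=0$, a contradiction. It
follows that, for all $i\in\N$,
\begin{equation}\label{eq:prices}
p_i<1,\qquad w_i(x)\le\beta_i,\qquad p_i\,w_i(x)=p_i\,\beta_i.
\end{equation}
In particular, $x$ is feasible in the original game.

\emph{Step 2: deviations.} Let $i\in\N$, and let $z\in K$ satisfy
$w_i(z)\le\beta_i$, and $z_D\le x_D$ for every edge $D$ with $j(D)\ne i$. We
claim that $u_i(z)\le u_i(x)$. By (S),
\[
v_i(z,p)-v_i(x,p)=\sum_{D\in\E}\Bigl[v_i\bigl((z_D,x_{-D}),p\bigr)-v_i(x,p)\Bigr].
\]
No term is positive. If $z_D>x_D$, this is because $i=j(D)$. If $z_D\le x_D$, it
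follows from condition~2 of stability when $i\in D$, and from (PE) when
$i\notin D$. Using \eqref{eq:prices}, we obtain
\[
(1-p_i)\bigl(u_i(z)-u_i(x)\bigr)\le p_i\bigl(w_i(z)-w_i(x)\bigr)
=p_i\bigl(w_i(z)-\beta_i\bigr)\le0,
\]
and the claim follows since $p_i<1$.

Condition~2 of Definition~\ref{def:full} is a special case of the claim. For
condition~3, take $i=j(C)$: either $w_i(z)>\beta_i$, or the claim gives
$u_i(z)\le u_i(x)$.
\end{proof}

\section{Discussion}\label{sec:disc}

Under continuity and quasiconcavity, the existence of a stable network follows
from one application of Brouwer's theorem on a box. Hyperedges and budgets only
add terms to a minimum. With two-element edges, unit capacities and infinite
budgets, the same lines prove the theorem of Bich and Morhaim.

For full stability, the counter-examples of \cite[Theorems 4.5 and 4.6]{CFL}
show that (PE) cannot be dropped from Theorem~\ref{thm:full}, and that (C)
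cannot be weakened to (QC). We do not settle the questions raised in \cite{CFL}
about non-separable payoffs and about efficient algorithms.

\begin{thebibliography}{99}

\bibitem{AF} R.~Aharoni and T.~Fleiner. On a lemma of Scarf.
\emph{Journal of Combinatorial Theory, Series B}, 87:72--80, 2003.

\bibitem{AG} A.~Alkan and D.~Gale. Stable schedule matching under revealed
preference. \emph{Journal of Economic Theory}, 112:289--306, 2003.

\bibitem{AD} K.~J. Arrow and G.~Debreu. Existence of an equilibrium for a
competitive economy. \emph{Econometrica}, 22:265--290, 1954.

\bibitem{BB} M.~Ba\"iou and M.~Balinski. The stable allocation (or ordinal
transportation) problem. \emph{Mathematics of Operations Research},
27:485--503, 2002.

\bibitem{BM17} P.~Bich and L.~Morhaim. On the existence of pairwise stable
weighted networks. Preprint, HAL halshs-01564591, 2017.

\bibitem{BM20} P.~Bich and L.~Morhaim. On the existence of pairwise stable
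weighted networks. \emph{Mathematics of Operations Research}, 45:1393--1404,
2020.

\bibitem{BF} P.~Bir\'o and T.~Fleiner. Fractional solutions for capacitated
NTU-games, with applications to stable matchings. \emph{Discrete Optimization},
22:241--254, 2016.

\bibitem{Brouwer} L.~E.~J. Brouwer. \"Uber Abbildung von Mannigfaltigkeiten.
\emph{Mathematische Annalen}, 71:97--115, 1911.

\bibitem{CFL} R.~Castera, J.~Fixary and R.~Laraki. A unified framework for
weighted hypergraphic networks and fractional matching. arXiv:2602.18779, 2026.

\bibitem{Eaves} B.~C. Eaves. On the basic theorem of complementarity.
\emph{Mathematical Programming}, 1:68--75, 1971.

\bibitem{FCL} J.~Fixary, R.~Castera and R.~Laraki. Stability and perfection in
constrained weighted network games. arXiv:2611.06775, 2026.

\bibitem{HZ} P.~J.-J. Herings and Y.~Zhan. The computation of pairwise stable
networks. \emph{Mathematical Programming}, 203:443--473, 2024.

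\bibitem{JW} M.~O. Jackson and A.~Wolinsky. A strategic model of social and
economic networks. \emph{Journal of Economic Theory}, 71:44--74, 1996.

\bibitem{Nash} J.~Nash. Non-cooperative games. \emph{Annals of Mathematics},
54:286--295, 1951.

\bibitem{YP} N.~C. Yannelis and N.~D. Prabhakar. Existence of maximal elements
and equilibria in linear topological spaces. \emph{Journal of Mathematical
Economics}, 12:233--245, 1983.

\end{thebibliography}
\end{document}
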